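# Polyak's rate meets Zolotarev's: a sensitivity integral for implicit splitting of quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit step on a whole objective removes the limit that causality places on first-order methods, but it can be as hard as the original problem. In practice the objective is split, and implicit steps are taken on one component at a time. We determine how much of the limit survives for a sum of a fixed number of convex quadratics, with Hessians $Q_i$ whose sum $Q$ has spectrum in $[\mu,\ell]$, where $\kappa=\ell/\mu\ge8$. Suppose that the complementary sensitivities $Q_i(Q+sI)^{-1}$ of all but one component obey a known, otherwise arbitrary, bound $\omega(s)\ge1$. To halve the error in the energy norm, the best deterministic dimension-free algorithm needs on the order of $\int_\mu^\ell\bar\omega(s)\,ds/s$ gradient and proximal evaluations, where $\bar\omega$ is an explicit envelope of $\omega$. A periodic linear algorithm attains this count. Repeating it is optimal at every smaller error $\varepsilon$, up to a factor of order $\log(2\bar\omega(\mu))$. For components whose commutators have norm at most $\nu^2$, with $\nu\le\ell$, there is no such gap: the complexity is $\Theta\big((\log\kappa+\sqrt{\nu/\mu})\log(1/\varepsilon)\big)$. This law joins the logarithmic count of alternating direction methods to the square-root count of the heavy-ball method.

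## 1 Introduction

Robust control and optimization share the number $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It is the rate of Polyak's heavy-ball method [2], and it is the interpolation value in Tannenbaum's gain margin problem [3], [4]. Wu, Chen, Jovanović and Georgiou [1] traced this limit to a transmission zero at infinity. They showed that periodic schedules leave the zero in place, whereas a direct feedthrough gain, that is, an implicit step, removes it. Because such a step is expensive, they went on to split the objective and to treat one of its two parts implicitly. The part that stays explicit then limits the rate.

This paper asks what happens when *every* component may be treated implicitly, with feedthrough gains that change from step to step. No component is then constrained by strict causality, but the components can still only be visited one after another.

Two very different answers are known for quadratics. If two Hessians commute, the alternating direction implicit (ADI) method of Peaceman and Rachford [5], with gains taken from Zolotarev's rational approximation problem, needs $O(\log\kappa\,\log(1/\varepsilon))$ steps [6]. Commutativity is, however, a severe restriction [7]. If nothing is assumed, Woodworth and Srebro [9] showed that the count is of order $\sqrt\kappa\log(1/\varepsilon)$ at high accuracy, so implicit steps give no gain in order. Widlund [8] obtained fast convergence for certain noncommuting difference operators on rectangles. Sliding methods [10] save evaluations of the smoother components, but the stiffest one still costs a square root. We know of no complexity theory for the range between the two extremes.

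We show that this range is governed by the *complementary sensitivity* of the feedback loop that the components form with each other. For any known bound on it, the cost of halving the energy error is given, up to constants, by an integral over logarithmic scale (Theorem 1). At higher accuracy our upper and lower bounds differ by at most the logarithm of the sensitivity bound. For nearly commuting components they agree at every accuracy (Theorem 2). All results concern quadratic functions, a fixed number of components, and deterministic algorithms in exact arithmetic whose guarantees do not depend on the dimension.

The algorithm rests on the observation that the feedthrough gain behaves like a mesh size. The sums of Moreau envelopes of the components form a multigrid hierarchy, and the sensitivity bound supplies its approximation property. We adapt the V-cycle analysis of Braess and Hackbusch [12], its version for non-inherited forms [13], and the polynomial recursion of Axelsson and Vassilevski [14]. A uniform sensitivity bound is known in operator theory as maximal regularity, and deriving it from commutator estimates goes back to Da Prato and Grisvard [11].

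The lower bounds use the resisting oracle of Nemirovsky and Yudin [15] together with two constructions. One is an interpolation argument in the spirit of [1], [3]. The other is a weighted form of Nesterov's chain [16], split into odd and even links as in [9], [17].

Section 2 states the problem and the results. Section 3 constructs the periodic algorithm, and Section 4 proves the lower bounds. Section 5 treats nearly commuting components and diffusion with variable coefficients. An epilogue records what is left open.

### Notation and Preliminaries

Operators are bounded and act on real Hilbert spaces, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $X\succ0$ if $X$ is self-adjoint and bounded below by a positive multiple of $I$, and $\|x\|_X^2=\langle x,Xx\rangle$. The Frobenius norm is $\|\cdot\|_F$, the imaginary unit is $\mathrm i$, and logarithms are natural unless a base is shown. Unless stated otherwise, constants in $O(\cdot)$ depend only on the number $m$ of components.

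## 2 Implicit splitting: from Zolotarev to Polyak

Fix $m\ge2$ and $0<\mu<\ell$ with $\kappa=\ell/\mu\ge8$. A *splitting* is a tuple of self-adjoint operators $Q_1,\dots,Q_m\succeq0$ whose sum $Q$ satisfies $\mu I\preceq Q\preceq\ell I$. The function to be minimized is
$$f(x)=\sum_{i=1}^m f_i(x)-\langle q,x\rangle,\qquad f_i(x)=\tfrac12\langle x,Q_ix\rangle,$$
and its minimizer is $x^\star=Q^{-1}q$.

An implicit step on $f_i$ with feedthrough gain $\delta\ge0$ solves $x=v-\delta\nabla f_i(x)$. The gradient at the solution is $Q_{i,\delta}v$, where
$$Q_{i,\delta}=Q_i(I+\delta Q_i)^{-1}.$$
A *call* specifies $(i,\delta,v)$ and returns $Q_{i,\delta}v$. For $\delta=0$ it is a gradient evaluation. For $\delta>0$ it is equivalent to evaluating $\mathrm{prox}_{\delta f_i}(v)=v-\delta Q_{i,\delta}v$.

> *The implicit splitting problem:* An algorithm receives $q=-\nabla f(0)$, which is counted as its first call. It chooses further calls, and then an output $x$, by arbitrary deterministic rules applied to the earlier answers. For a known class of splittings, determine the least number of calls that guarantees
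> $$\|x-x^\star\|_Q\le\varepsilon\|x^\star\|_Q .\tag{1}$$

Condition (1) says that the gap $f(0)-f(x^\star)$ has been reduced by the factor $\varepsilon^2$. To make the count dimension-free, we pose the problem on a separable infinite-dimensional space $\mathcal H$. The algorithm of Section 3 works unchanged on every $\mathbb R^d$.

### 2.1 The complementary sensitivity of a splitting

For $s\ge0$ let
$$T_i(s)=Q_i(Q+sI)^{-1}.$$
When $m=2$, the gradient flow of $f$ is the plant $(sI+Q_2)^{-1}$ in negative feedback with the gain $Q_1$. With $L=Q_1(sI+Q_2)^{-1}$ we have $T_1=L(I+L)^{-1}$, the complementary sensitivity of that loop.

**Definition 1.** A *profile* is any function $\omega\colon[\mu,\ell]\to[1,\infty]$ with $\omega(\ell)=1$. The class $\mathcal Q_\omega$ consists of the splittings with
$$\|T_i(s)\|\le\omega(s)\qquad\text{for all } i<m\text{ and }s\in[\mu,\ell].$$
The least number of calls that guarantees (1) on $\mathcal Q_\omega$ is denoted by $N_\omega(\varepsilon)$.

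The condition $\omega(\ell)=1$ excludes nothing, since $\|Q_i\|\le\ell$. The last component needs no separate bound, because the $T_i(s)$ add up to a contraction.

### 2.2 The sensitivity integral

Define the *envelope* of $\omega$ and its integral by
$$\bar\omega(s)=\inf_{t\in[\mu,\ell]}\omega(t)\max\{1,\sqrt{t/s}\},\qquad \mathcal I=\int_\mu^\ell\bar\omega(s)\,\frac{ds}{s}.$$

**Theorem 1.** *There are an absolute constant $c>0$ and a constant $C_m$, depending only on $m$, such that for every $\kappa\ge8$ and every profile $\omega$,*
$$c\,\mathcal I\le N_\omega(1/2)\le C_m\,\mathcal I .\tag{2}$$
*Moreover, for $0<\varepsilon\le1/2$,*
$$c\,\max\Big\{\log\kappa,\ \bar\omega(\mu),\ \frac{\mathcal I}{\log(2\bar\omega(\mu))}\Big\}\log\frac1\varepsilon\ \le\ N_\omega(\varepsilon)\ \le\ C_m\,\mathcal I\log\frac1\varepsilon .\tag{3}$$
*The upper bounds are attained by a periodic linear algorithm whose schedule and coefficients depend only on $m,\mu,\ell$ and $\omega$.*

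The table lists four cases.

| $\omega(s)$ for $s<\ell$ | $\bar\omega(s)$ | $\mathcal I$ |
|---|---|---|
| $\infty$ (no assumption) | $\sqrt{\ell/s}$ | $2(\sqrt\kappa-1)$ |
| $1$ | $1$ | $\log\kappa$ |
| $M$, with $1\le M\le\sqrt\kappa$ | $\min\{M,\sqrt{\ell/s}\}$ | $M\log(\kappa/M^2)+2(M-1)$ |
| $(\ell/s)^\alpha$, with $0<\alpha\le\frac12$ | $(\ell/s)^\alpha$ | $(\kappa^\alpha-1)/\alpha$ |

The first row gives Polyak's order and the second Zolotarev's. The second class contains the commuting splittings and, more generally, all those with $\langle Q_ix,Q_jx\rangle\ge0$ for all $i,j,x$. For fixed $M$ and $\alpha$, the two sides of (3) have the same order in every row. The two sides also agree under a bound on the commutators.

**Theorem 2.** *Let $\kappa\ge8$, $0\le\nu\le\ell$ and $0<\varepsilon\le1/2$. On the class of splittings with $\|Q_iQ_j-Q_jQ_i\|\le\nu^2$ for all $i,j$, the least number of calls with which a deterministic algorithm guarantees (1) is*
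$$\Theta\Big(\big(\log\kappa+\sqrt{\nu/\mu}\,\big)\log\frac1\varepsilon\Big),$$
*with constants that depend only on $m$.*

Thus implicit splitting replaces $\ell$ in Polyak's count by $\nu$, the square root of the commutator bound.

We record the properties of the envelope that the proofs use. The definition gives $1\le\bar\omega(s)\le\min\{\omega(s),\sqrt{\ell/s}\}$ and
$$t\,\bar\omega(t)^2\le\max\{s,t\}\,\bar\omega(s)^2\qquad(s,t\in[\mu,\ell]).\tag{4}$$
In words, $\bar\omega(s)$ is nonincreasing and $s\,\bar\omega(s)^2$ is nondecreasing. Put
$$J=\lfloor\log_2\kappa\rfloor,\qquad s_j=2^j\mu,\qquad\bar\omega_j=\bar\omega(s_j),\qquad\Sigma=\sum_{j=0}^J\bar\omega_j .$$
Monotonicity and $\bar\omega_0\le\sqrt2\,\bar\omega_1$ give $\mathcal I\le\Sigma\le4\mathcal I$.

## 3 Implicit splitting: periodic schemes

### 3.1 Rudiments of approximate inversion

**Definition 2.** Let $X\succ0$ and $\gamma\ge1$. A self-adjoint $P$ is a *$\gamma$-inverse* of $X$ if $X^{-1}\preceq P\preceq\gamma X^{-1}$. The *cost* of an operator is the number of calls used to apply it to a vector.

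The first lemma is Chebyshev acceleration, written as repeated squaring of Polyak's rate $\rho(\gamma)=(\sqrt\gamma-1)/(\sqrt\gamma+1)$.

**Lemma 3.** *If $P$ is a $\gamma$-inverse of $X$, then $((\gamma+1)P-PXP)/\gamma$ is a $\gamma'$-inverse of $X$, with $\gamma'=(\gamma+1)^2/(4\gamma)$. Consequently, a $2$-inverse of $X$ can be applied with at most $2\sqrt\gamma$ applications each of $P$ and $X$.*

*Proof.* The spectrum of $X^{1/2}PX^{1/2}$ lies in $[1,\gamma]$, and $\lambda\mapsto\lambda(\gamma+1-\lambda)/\gamma$ maps this interval into $[1,\gamma']$. We have $\rho(\gamma')=\rho(\gamma)^2$ and $\rho(\gamma)\le e^{-2/\sqrt\gamma}$. Repeat the construction $k$ times, where $\sqrt\gamma\le2^k<2\sqrt\gamma$. This uses $P$ and $X$ at most $2^k$ times each, and it brings the rate down to at most $e^{-2}<\rho(2)$. ∎

The second lemma transfers an approximate inverse from a coarse operator $Y$ to a fine operator $X$. It uses the coarse inverse only once, and its loss in quality vanishes with $\eta$.

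**Lemma 4.** *Let $0\prec Y\preceq X\preceq2Y$, and suppose that*
$$Y^{-1}\preceq(1+\eta)X^{-1}+\tau^{-1}I$$
*for some $\eta\ge0$ and $\tau>0$. Let $P$ be a $\gamma$-inverse of $Y$ with $\gamma\ge2$, and let $R$ be a $2$-inverse of $X+\tau I$. Then the operator $P'$ defined by*
$$I-P'X=(I-\tfrac12RX)^4(I-PX)(I-\tfrac12RX)^4$$
*is a $\gamma(1+2\eta)$-inverse of $X$. It can be applied with one application of $P$ and eight each of $R$ and $X$.*

*Proof.* To compute $P'y$, start from $x=0$ and make nine corrections $x\leftarrow x+S(y-Xx)$. Take $S=P$ in the fifth and $S=R/2$ in the others.

Put $Z=X(X+\tau I)^{-1}$ and $\Delta=X^{1/2}Y^{-1}X^{1/2}-I$. The hypotheses give $0\preceq\Delta\preceq I$ and $\Delta\preceq\eta I+X/\tau$. Hence
$$\Delta\preceq2Z\Delta Z+2(I-Z)\Delta(I-Z)\preceq2Z^2+2\eta I+2Z(I-Z)=2\eta I+2Z .$$
The operator $U=\frac12X^{1/2}RX^{1/2}$ satisfies $Z/2\preceq U\preceq Z\preceq I$. Write $\hat P=X^{1/2}PX^{1/2}$ and $\gamma'=\gamma(1+2\eta)$. Since $I+\Delta\preceq\hat P\preceq\gamma(I+\Delta)$ and $\gamma\ge2$,
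$$0\preceq\hat P-I\preceq(\gamma'-1)I+4\gamma U\preceq(\gamma'-1)(I+8U).$$
By the definition of $P'$,
$$X^{1/2}P'X^{1/2}-I=(I-U)^4(\hat P-I)(I-U)^4 .$$
This lies between $0$ and $(\gamma'-1)I$, because $(1-u)^8(1+8u)\le1$ on $[0,1]$. ∎

### 3.2 The feedthrough gain as a mesh size

Let
$$H_\delta=\sum_{i=1}^mQ_{i,\delta},\qquad\|\mathbf Qx\|^2=\sum_{i=1}^m\|Q_ix\|^2 .$$
The operator $H_\delta$ is the Hessian of the sum of the Moreau envelopes of the $f_i$, and its cost is $m$. Scalar inequalities applied to each $Q_i$ give, for $0<\delta/2\le\delta'\le\delta$,
$$H_\delta\preceq\frac m\delta I,\qquad H_\delta\preceq H_{\delta'}\preceq2H_\delta,\qquad H_\delta\preceq Q\preceq(1+\delta\ell)H_\delta .\tag{5}$$
The sensitivities control how well $H_\delta$ represents $Q$.

**Lemma 5.** *Let $\delta,r\ge0$ and $x=(Q+rI)^{-1}y$. Then*
$$\langle y,(H_\delta+rI)^{-1}y\rangle\le\langle y,x\rangle+\delta\|\mathbf Qx\|^2 .$$

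*Proof.* Put $u_i=(I+\delta Q_i)x$, so that $Q_{i,\delta}u_i=Q_ix$. For any $v$, expanding $\langle v-u_i,Q_{i,\delta}(v-u_i)\rangle\ge0$ gives
$$2\langle Q_ix,v\rangle-\langle v,Q_{i,\delta}v\rangle\le\langle x,Q_ix\rangle+\delta\|Q_ix\|^2 .$$
Sum over $i$, add $2r\langle x,v\rangle-r\|v\|^2\le r\|x\|^2$, and take $v=(H_\delta+rI)^{-1}y$. ∎

Lemma 4 requires an approximate inverse of a shifted operator. By (5), $\tau^{-1}I$ is a $(1+m/(\delta\tau))$-inverse of $H_\delta+\tau I$. Lemma 3 therefore shows that
$$H_\delta+\tau I\ \text{ has a $2$-inverse of cost }\ O\big(1+(\delta\tau)^{-1/2}\big).\tag{6}$$
A sensitivity bound at a single point $t$ improves on (6). This improvement is the source of the square root in the envelope.

**Proposition 6.** *Suppose that $\|\mathbf Qx\|\le M\|(Q+tI)x\|$ for all $x$, with $M\ge1$. Let $0<\tau\le t$ and $\delta\ge\tau/(Mt)^2$. Then $H_\delta+\tau I$ has a $2$-inverse of cost $O(M\sqrt{t/\tau})$.*

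*Proof.* See Appendix A. ∎

### 3.3 Synthesis of the periodic schedule

We now prove the upper bounds of Theorem 1. Fix a splitting in $\mathcal Q_\omega$.

*The schedule.* Since $Q_m=Q-\sum_{i<m}Q_i$, for every $t$ with $\omega(t)<\infty$ we have
$$\|\mathbf Qx\|\le2m\,\omega(t)\,\|(Q+tI)x\|.\tag{7}$$
Also, $\|(Q+tI)x\|\le\max\{1,t/s\}\|(Q+sI)x\|$. For $0\le j\le J$, let $M_j$ be the least power of two that is at least
$$2m\inf_t\omega(t)\max\{1,t/s_j\}.$$
The sequence $M_j$ is nonincreasing, and $\|\mathbf Qx\|\le M_j\|(Q+s_jI)x\|$. Choose the gains and shifts
$$\delta_j=\frac1{64M_0^2s_j},\qquad\tau_j=\frac1{8\delta_jM_j^2}\ \ge\ s_j .$$

*The approximation property.* Let $D$ be the set of indices $i\ge1$ with $M_i<M_{i-1}$. Fix $j$. Decompose a vector $y$ into spectral pieces of $Q$ by cutting $[\mu,\ell]$ at the points $s_i$ with $i\in D$ and $i\le j$.

A piece $y'$ whose interval starts at $s_k$ satisfies $\|\mathbf QQ^{-1}y'\|\le2M_k\|y'\|$. For the top piece, $M_k=M_j$. For any other piece, whose interval ends at a cut $s_i$, we have $M_k=M_{i-1}$ and $\|y'\|\le\sqrt{s_i}\,\|y'\|_{Q^{-1}}$. The Cauchy–Schwarz inequality now gives
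$$\|\mathbf QQ^{-1}y\|\le2M_j\|y\|+2\Big(\sum_{i\in D,\,i\le j}M_{i-1}^2s_i\Big)^{1/2}\|y\|_{Q^{-1}} .$$
By Lemma 5 with $r=0$,
$$H_{\delta_j}^{-1}\preceq(1+\eta_j)Q^{-1}+\tau_j^{-1}I,\qquad\eta_j=8\delta_j\sum_{i\in D,\,i\le j}M_{i-1}^2s_i .\tag{8}$$
The numbers $M_{i-1}$ with $i\in D$ are distinct powers of two, and $\sum_{j\ge i}\delta_j\le2\delta_i$. Therefore
$$\sum_{j=0}^J\eta_j\le\frac14\sum_{i\in D}\frac{M_{i-1}^2}{M_0^2}\le\frac13 .\tag{9}$$

*The cost of one level.* We claim that
$$\text{if }\tau\ge s_j\text{ and }\frac1{\delta\tau}\le64M_j^2,\text{ then }H_\delta+\tau I\text{ has a $2$-inverse of cost }O(\bar\omega_j).\tag{10}$$
Choose $t_0$ with $\omega(t_0)\sqrt\theta\le2\bar\omega_j$, where $\theta=\max\{1,t_0/s_j\}$. Put $M=32m\,\omega(t_0)$ and $t=\theta\tau$. Since $t\ge t_0$, inequality (7) gives $\|\mathbf Qx\|\le M\|(Q+tI)x\|$. Next, $M_j\le4m\,\omega(t_0)\theta$, so $64M_j^2\le M^2\theta^2$ and hence $\delta\ge\tau/(Mt)^2$. Proposition 6 gives the cost $O(M\sqrt\theta)=O(\bar\omega_j)$, as claimed.

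*The cycle.* Since $\eta_0=0$, inequality (8) shows that $H_{\delta_0}\succeq\frac\mu2I$. By (10), $H_{\delta_0}+\mu I$ has a $2$-inverse of cost $O(\bar\omega_0)$. Three times that operator is a $6$-inverse of $H_{\delta_0}$.

For $j=0,\dots,J-1$ in turn, apply Lemma 4 with
$$Y=H_{\delta_j},\qquad X=H_{\delta_{j+1}},\qquad\eta=\eta_j,\qquad\tau=\tau_j .$$
Its hypotheses follow from (5), (8) and $Q^{-1}\preceq X^{-1}$. Since $1/(\delta_{j+1}\tau_j)=16M_j^2$, claim (10) supplies $R$. The step therefore *adds* $O(\bar\omega_j)$ to the cost.

By (9), the result is a $6e^{2/3}$-inverse of $H_{\delta_J}$, of cost $O(\Sigma)$. As $\delta_J\ell\le1$, it is a $24$-inverse of $Q$ by (5). Lemma 3 turns it into a $2$-inverse $P$ of $Q$, of cost $O(\Sigma)=O(\mathcal I)$.

Finally, run
$$x[k+1]=x[k]-\tfrac23P\,\nabla f(x[k]),\qquad x[0]=0 .$$
Each iteration makes the same $O(\mathcal I)$ calls and divides $\|x[k]-x^\star\|_Q$ by at least $3$. This proves the upper bounds in (2) and (3). ∎

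## 4 Limitation of algorithms with splitting

In every hard problem below, $Q_1=A$, $Q_m=B$, and the other components vanish. We first reduce arbitrary algorithms to those that stay in a rational Krylov space.

**Lemma 7.** *Let $(Q_i^0)$ be a splitting on a separable space $\mathcal H_0$, and let $q^0\in\mathcal H_0$. For every deterministic algorithm with $N$ calls there is an isometry $V\colon\mathcal H_0\to\mathcal H$ with the following property. On the problem*
$$Q_i=VQ_i^0V^*\ \ (i<m),\qquad Q_m=VQ_m^0V^*+\mu(I-VV^*),\qquad q=Vq^0,$$
*the output satisfies $V^*x\in\mathcal K_N$. Here $(i_t,\delta_t,v_t)$ is the $t$-th call, and*
$$\mathcal K_1=\operatorname{span}\{q^0\},\qquad\mathcal K_t=\mathcal K_{t-1}+Q^0_{i_t,\delta_t}\mathcal K_{t-1}.$$

*Proof.* Start with any isometry on $\mathcal K_1$. When call $t\ge2$ is made, extend it to the finite-dimensional space $\mathcal K_t$, sending $\mathcal K_t\ominus\mathcal K_{t-1}$ to directions orthogonal to $v_2,\dots,v_t$. After the output is announced, extend it to $\mathcal H_0$, sending $\mathcal K_N^\perp$ to directions orthogonal to all the $v_t$ and to $x$.

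For the final $V$, the vector $V^*v_t$ lies in $\mathcal K_{t-1}$ and is determined by the restriction of $V$ to that space. The true answer to call $t$ is $VQ^0_{i_t,\delta_t}V^*v_t$ plus a known multiple of $v_t-VV^*v_t$. It depends only on the restriction of $V$ to $\mathcal K_t$, so it can be given at the time of the call. By construction, $V^*x\in\mathcal K_N$. ∎

The embedded problem obeys the same sensitivity and commutator bounds as the original one. The relative error of $x$ is at least that of $V^*x$ in the original problem. It therefore suffices to bound the error on $\mathcal K_N$, uniformly over all choices of $(i_t,\delta_t)$.

### 4.1 Splitting as a gain margin problem

As in the gain margin problem, we continue the uncertainty to a complex value at which no algorithm can reduce the error. Each call then contributes at most one pole.

**Lemma 8.** *Let $\sigma$ be a random parameter with values in an interval or a finite set. Let $A$ be a symmetric $d\times d$ matrix and $B(z)$ a symmetric matrix of real rational functions, both depending continuously on $\sigma$. Assume that:*

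1. *for real $z$, the pair $(A,B(z))$ belongs to $\mathcal Q_\omega$;*
2. *the matrix $A+B(\mathrm i)$ is finite and singular;*
3. *for each $\delta\ge0$, the function $B(I+\delta B)^{-1}$ is bounded at infinity, and its only pole in the closed upper half-plane is a simple pole at $\mathrm ir$, where $r=r(\sigma,\delta)>0$.*

*If $\Gamma=\sup_\delta\mathbb E\log\big|\frac{r+1}{r-1}\big|$ is finite, then $\Gamma\,N_\omega(\varepsilon)\ge\log\frac1{\varepsilon\sqrt d}$.*

*Proof.* Let $z$ be independent of $\sigma$, with density $1/(\pi(1+z^2))$ on the real line. This is the harmonic measure of the point $\mathrm i$. Let $\mathcal H_0$ be the space of square-integrable real $d\times d$ matrix functions of $(\sigma,z)$, with the Frobenius norm. The matrices $A$ and $B$ act on it by left multiplication, and by assumption 1 they define a member of $\mathcal Q_\omega$. Take $q^0=Q^{1/2}$, so that $x^\star=Q^{-1/2}$ and $\|x^\star\|_Q^2=d$.

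Every $x\in\mathcal K_N$ has the form $\Phi q^0$. Here $\Phi$ is a linear combination of products of the operators $Q_{i_t,\delta_t}$, $2\le t\le N$, and each $t$ occurs at most once in each product. With $E=I-\Phi Q$,
$$\|x-x^\star\|_Q^2=\mathbb E\,\|Q^{1/2}EQ^{-1/2}\|_F^2 .$$

Set $\delta_1=0$ to account for the factor $Q$ in $E$, and put
$$r_t=r(\sigma,\delta_t),\qquad b(z)=\prod_{t=1}^N\frac{z-\mathrm ir_t}{z+\mathrm ir_t}.$$
For fixed $\sigma$, the function $bE$ is analytic and bounded in the upper half-plane, and $|b|=1$ on the real line. Almost surely no $r_t$ equals $1$, and then $E(\mathrm i)$ has the eigenvalue $1$ by assumption 2. Since $\log\|(bE)^n\|$ is subharmonic,
$$n\log|b(\mathrm i)|\le\mathbb E_z\log\|E^n\|\le\tfrac12\log\kappa+n\,\mathbb E_z\log\|Q^{1/2}EQ^{-1/2}\|_F .$$
Divide by $n$, let $n\to\infty$, and average over $\sigma$. Jensen's inequality gives $\|x-x^\star\|_Q\ge e^{-N\Gamma}$. Lemma 7 completes the proof. ∎

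We apply the lemma to pairs of the form
$$A^{-1}=\frac{F_0}\sigma-\frac2\ell I,\qquad B(z)^{-1}=\frac{F(z)}\sigma+\frac2\ell I,\qquad\mu\le\sigma\le\frac\ell{4\beta^2}.\tag{11}$$
In each case $\beta^{-2}I\preceq F_0\preceq I$, $F(z)\succeq0$ for real $z$, and $F_0+F(\mathrm i)$ is singular. For real $z$ it follows that
$$\sigma I\preceq A\preceq2\sigma\beta^2I\preceq\tfrac\ell2I,\qquad0\preceq B\preceq\tfrac\ell2I,$$
so the pair is a splitting. The identity $A+B=A(A^{-1}+B^{-1})B$ gives assumption 2 whenever $r(\sigma,0)\ne1$. Moreover,
$$B(I+\delta B)^{-1}=\Big(\frac{F(z)}\sigma+\frac Ip\Big)^{-1},\qquad p=\Big(\delta+\frac2\ell\Big)^{-1}.\tag{12}$$

#### Commuting components

Take $d=\beta=F_0=1$ and $F(z)=z^2$. The sensitivity is at most $1$, and (12) has its pole at $r=\sqrt{\sigma/p}$. In particular $r(\sigma,0)<1$. Let $\log\sigma$ be uniformly distributed, with $\sigma\in[\mu,\ell/4]$. Since
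$$\int_0^\infty\log\Big|\frac{r+1}{r-1}\Big|\,\frac{dr}r=\frac{\pi^2}2,$$
we have $\Gamma\le\pi^2/\log(\kappa/4)$. Hence, already for commuting splittings,
$$N_\omega(\varepsilon)\ge\frac{\log(\kappa/4)}{\pi^2}\log\frac1\varepsilon .\tag{13}$$

**Remark 1.** The same family shows that the feedthrough gain has to take many values. Suppose that the gains are confined to a fixed set of $k$ values that includes $0$. Some $\sigma\in[\mu,\ell/4]$ satisfies $|\log(\sigma/p)|\ge\frac1{2k}\log(\kappa/4)$ for all the corresponding $p$. For this $\sigma$, the proof of Lemma 8 applies with $\Gamma=\log\coth\big(\frac1{8k}\log(\kappa/4)\big)$. For fixed $k$, the number of calls is thus at least of order $\kappa^{1/(4k)}\log(1/\varepsilon)$. ◇

#### Noncommuting components

Let $j$ be an index with $\bar\omega_j\ge4$. Take $d=2$, $\sigma=s_j$, $\beta=\beta_j=\bar\omega_j/2$, and
$$F(z)=\begin{bmatrix}1&2z/\beta\\2z/\beta&(1+4z^2)/\beta^2\end{bmatrix},\qquad F_0=F(0).$$
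The requirements on (11) hold, because $s_j\bar\omega_j^2\le\ell$, $\det F=\beta^{-2}$ and $\det(F_0+F)=4(1+z^2)/\beta^2$.

For real $z$ we have $A^2\preceq2\sigma\beta^2Q$ and $Q\succeq\sigma I$. With (4), this gives
$$\|T_1(s)\|^2\le\frac{2\sigma\beta^2}{\sigma+s}\le\bar\omega(s)^2,$$
so the pair is in $\mathcal Q_\omega$.

The determinant of the matrix inverted in (12) is a positive multiple of $z^2+r^2$, where
$$4r^2=1+\beta^2+\frac p\sigma+\frac{\beta^2\sigma}p\ \ge\ (1+\beta)^2\ \ge\ 9 .$$
Its adjugate has degree two, so assumption 3 holds. The function $r\log\frac{r+1}{r-1}$ is decreasing for $r>1$ and is less than $5/2$ at $r=3/2$. Therefore
$$\beta_j\log\frac{r+1}{r-1}\le\frac{5\beta_j}{2r}\le5\min\Big\{1,\ \sqrt{p/s_j},\ \beta_0\sqrt{s_j/p}\Big\}.\tag{14}$$

Suppose that $\bar\omega_0\ge4$ and $\varepsilon\le1/2$, so that $\log\frac1{\varepsilon\sqrt2}\ge\frac12\log\frac1\varepsilon$. The deterministic choice $j=0$ gives
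$$N_\omega(\varepsilon)\ge\frac{\bar\omega_0}{20}\log\frac1\varepsilon .\tag{15}$$

Now choose $j$ at random among the indices with $\bar\omega_j\ge4$, with probability proportional to $\beta_j$. At most $2\log_2\beta_0+1$ of the points $s_j$ lie in $[p/\beta_0^2,p]$. On each side of this interval, the minima in (14) sum to at most $(1-2^{-1/2})^{-1}<7/2$. Thus $\Gamma\le5(2\log_2\beta_0+8)/\sum\beta_j$, and
$$N_\omega(\varepsilon)\ge\frac{\Sigma-4(J+1)}{20\,(2\log_2\beta_0+8)}\log\frac1\varepsilon .\tag{16}$$

### 4.2 A chain that realizes the whole integral

To remove the logarithm from (16) at fixed accuracy, we force the algorithm to cross the scales one after another.

Form $\mathbb R^n$ from consecutive blocks of coordinates, labeled $J,J-1,\dots,0$ in this order. Block $j$ has $n_j=\lfloor\bar\omega_j/13\rfloor$ coordinates, each with weight $W_j=s_j\bar\omega_j^2/4$. We may assume that $n=\sum n_j\ge1$, since otherwise (18) below is trivial. By (4), the weights $w_1,\dots,w_n$ of the coordinates are nonincreasing, and they are at most $\ell/4$.

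For $x\in\mathbb R^n$ put
$$g_k=\sqrt{w_k}\,x_k-\sqrt{w_{k+1}}\,x_{k+1}\quad(1\le k<n),\qquad g_n=\sqrt{w_n}\,x_n .$$
Define $A$ and $B$ by
$$\langle x,Ax\rangle=\sum_{k\text{ odd}}g_k^2,\qquad\langle x,Bx\rangle=\sum_{k\text{ even}}g_k^2 .$$
Then $\|x\|_Q=\|g\|$, and $0\prec Q\preceq\ell I$.

*The pair belongs to $\mathcal Q_\omega$.* Let $y=Qx$. Then $y_k=\sqrt{w_k}(g_k-g_{k-1})$ with $g_0=0$, so $g_k=\sum_{i\le k}y_i/\sqrt{w_i}$. Write $g^{(j)}$ and $y^{(j)}$ for the restrictions to block $j$. The Cauchy–Schwarz inequality gives
$$\sqrt{s_j}\,\|g^{(j)}\|\le\sum_{i\ge j}\Big(\frac{s_jn_jn_i}{W_i}\Big)^{1/2}\|y^{(i)}\|\le\frac2{13}\sum_{i\ge j}2^{-(i-j)/4}\|y^{(i)}\|,$$
where we used $\bar\omega_j\le2^{(i-j)/2}\bar\omega_i$. Since $\frac2{13}(1-2^{-1/4})^{-1}<1$, Young's convolution inequality yields
$$\sum_js_j\|g^{(j)}\|^2\le\|Qx\|^2 .\tag{17}$$
In particular $\mu Q\preceq Q^2$, so $Q\succeq\mu I$. By (4) and (17), for $s\in[\mu,\ell]$,
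$$\|Ax\|^2\le2\sum_kw_kg_k^2=\frac12\sum_js_j\bar\omega_j^2\|g^{(j)}\|^2\le\frac{\bar\omega(s)^2}2\big(\|Qx\|^2+s\|x\|_Q^2\big)\le\bar\omega(s)^2\|(Q+sI)x\|^2 .$$

*The pair is hard.* Take $q^0=\sqrt{w_1}\,e_1$. At the minimizer every $g_k$ equals $1$, so $\|x^\star\|_Q^2=n$. Both $A$ and $B$ are block diagonal with blocks of size at most two, and so is every $Q_{i,\delta}$. Hence $\mathcal K_N\subset\operatorname{span}\{e_1,\dots,e_N\}$ for $N\le n$. A vector in this space has $g_k=0$ for $k>N$, so its squared error is at least $n-N$. By Lemma 7,
$$N_\omega(1/2)\ge\frac34n\ge\frac34\Big(\frac\Sigma{13}-J-1\Big).\tag{18}$$

### 4.3 Completion of the proof of Theorem 1

Since $\kappa\ge8$, inequality (13) bounds both $\log\kappa$ and $J+1$ by an absolute multiple of $N_\omega(\varepsilon)/\log(1/\varepsilon)$. Together with (18) and $\Sigma\ge\mathcal I$, this proves the lower bound in (2).

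If $\bar\omega_0<4$, every term of the maximum in (3) is at most an absolute multiple of $\log\kappa$, and (13) suffices. If $\bar\omega_0\ge4$, the lower bound in (3) follows from (13), (15) and (16). ∎

## 5 Applications to noncommuting components

### 5.1 Nearly commuting components

*Proof of Theorem 2.* For the upper bound we may assume that $\nu\ge\mu$. Put
$$X_i=Q_i+\frac\nu mI,\qquad Y_{ij}=X_i^{1/2}X_j-X_jX_i^{1/2}.$$
Then
$$X_i^{1/2}Y_{ij}+Y_{ij}X_i^{1/2}=Q_iQ_j-Q_jQ_i .$$
Since $X_i^{1/2}\succeq\sqrt{\nu/m}\,I$, the integral formula for the solution of this Lyapunov equation gives $\|Y_{ij}\|\le\frac12\sqrt m\,\nu^{3/2}$.

Let $\|(Q+\nu I)x\|=1$. Then $\|x\|\le1/\nu$ and $\|X_i^{1/2}x\|\le\nu^{-1/2}$, so
$$\langle X_ix,X_jx\rangle=\langle X_i^{1/2}x,X_jX_i^{1/2}x\rangle+\langle X_i^{1/2}x,Y_{ij}x\rangle\ge-\tfrac12\sqrt m .$$
Expanding $\|\sum_iX_ix\|^2=1$ gives
$$\|Q_ix\|^2\le\|X_ix\|^2\le1+\tfrac12m^{5/2}\le m^4 .$$
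Thus $\|T_i(\nu)\|\le m^2$, and the class lies in some $\mathcal Q_\omega$ with $\bar\omega(s)\le m^2\max\{1,\sqrt{\nu/s}\}$. For this profile,
$$\mathcal I\le m^2\big(2\sqrt{\nu/\mu}+\log\kappa\big),$$
and Theorem 1 gives the upper bound.

For the lower bound, the class contains all commuting splittings, so (13) applies. This suffices if $\nu<8\mu$. The class also contains every splitting with $Q\preceq\nu I$, because the operators $Q_i-\frac\nu2I$ then have norm at most $\nu/2$. For $\nu\ge8\mu$, apply (3) to the first row of the table with $\nu$ in place of $\ell$. This gives the term $\sqrt{\nu/\mu}\log(1/\varepsilon)$. ∎

**Remark 2.** The two terms in Theorem 2 are added, not multiplied. Using a $2$-inverse of $Q+\nu I$ to precondition the heavy-ball method would repeat the sweep over all scales in every iteration. The schedule of Section 3 visits the fine scales a bounded number of times per period. ◇

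### 5.2 Diffusion with variable coefficients

Theorem 1 also applies to operators whose commutators are large. Consider the periodic grid of mesh size $h\le1/2$ on the unit cube in $m$ dimensions. Let $D_i$ be the forward difference quotient in direction $i$, and let
$$Q_i=D_i^{\mathsf T}a_iD_i+\tfrac1mI .$$
The coefficients $a_i$ are positive periodic Lipschitz functions of all the variables. A call amounts to independent one-dimensional solves along grid lines. We may take $\mu=1$ and $\ell=O(h^{-2})$. In this subsection, constants may also depend on the coefficients, but not on $h$.

The $D_i$ and their transposes commute with each other. Their commutators with multiplication by a Lipschitz function are bounded uniformly in $h$. Hence
$$Q_ix=a_iD_i^{\mathsf T}D_ix+O(\|x\|_Q).$$
Since $\|D_iD_jx\|^2=\langle D_i^{\mathsf T}D_ix,D_j^{\mathsf T}D_jx\rangle$, all second differences of $x$ have norm $O(\|\mathbf Qx\|+\|x\|_Q)$. Moving two difference operators past $a_ia_j$ gives
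$$\langle Q_ix,Q_jx\rangle=\langle D_iD_jx,\,a_ia_jD_iD_jx\rangle+O\big(\|x\|_Q(\|\mathbf Qx\|+\|x\|_Q)\big).$$
The first term on the right is nonnegative. Summing over $i\ne j$ and using $\|x\|_Q\le\|Qx\|$, we obtain
$$\|\mathbf Qx\|^2\le\|Qx\|^2+O\big(\|Qx\|(\|\mathbf Qx\|+\|Qx\|)\big).$$
It follows that $\|\mathbf Qx\|=O(\|Qx\|)$, so the sensitivities are bounded uniformly in $h$. By Theorem 1, $O(\log(1/h)\log(1/\varepsilon))$ sweeps of line solves suffice. This is the order of the commuting model problem, obtained in any fixed dimension and without separable coefficients.

## 6 Epilogue

Splitting restores part of the obstruction that an implicit step removes, and the complementary sensitivity measures how much. In the worst case, each octave of curvature costs on the order of $\bar\omega(s)$ calls before the energy error is halved. Periodic scheduling cannot improve on the heavy-ball rate in the setting of [1], but here a varying feedthrough gain is essential (Remark 1).

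One gap remains. For general profiles and small $\varepsilon$, the two sides of (3) may differ by a factor of order $\log(2\bar\omega(\mu))$, and we do not know which side is sharp. We have also not treated randomized algorithms, non-quadratic components, rounding errors, or the optimal dependence on $m$.

## Appendix A: Proof of Proposition 6

We lower the gain and the shift together, starting from values at which (6) is cheap.

*Lowering the gain.* Let $0<r\le t$. For $\lambda\ge0$,
$$\Big(\frac{\lambda+t}{\lambda+r}\Big)^2\le2+\frac{2t^2}{r(\lambda+r)} .$$
For any gain $\alpha>0$, Lemma 5 and the hypothesis therefore give
$$(H_\alpha+rI)^{-1}\preceq\Big(1+\frac{2\alpha M^2t^2}r\Big)(Q+rI)^{-1}+2\alpha M^2I .$$
Let $\alpha/2\le\alpha'\le\alpha$. By (5), Lemma 4 applies to $Y=H_\alpha+rI$ and $X=H_{\alpha'}+rI$, with $\eta=2\alpha M^2t^2/r$ and shift $1/(2\alpha M^2)$. By (6), the operator $R$ costs $O(M)$. So the gain can be lowered from $\alpha$ to $\alpha'$ at an added cost $O(M)$, while $\gamma$ is multiplied by at most $\exp(4\alpha M^2t^2/r)$.

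*The recursion.* For $k\ge0$ put
$$r_k=8^{-k}t,\qquad\alpha_k=\max\Big\{\delta,\ \frac{16^{-k-1}}{M^2t}\Big\}.$$
Define $\gamma_0=2$ and $\gamma_{k+1}=2\exp(2^{-k-1})\gamma_k+1$. We construct a $\gamma_k$-inverse $P_k$ of $H_{\alpha_k}+r_kI$, and denote its cost by $N_k$. For $k=0$, (6) gives $N_0=O(M)$.

Given $P_k$, lower the gain from $\alpha_k$ to $\alpha_{k+1}$ at the fixed shift $r_k$, by steps $\alpha\mapsto\max\{\delta,\alpha/2\}$. No step is needed if $\alpha_k=\delta$. Otherwise at most four steps are needed, and their starting gains sum to at most $2\cdot16^{-k-1}/(M^2t)$. The result is a $\gamma$-inverse $P$ of $H_{\alpha_{k+1}}+r_kI$, with $\gamma=\exp(2^{-k-1})\gamma_k$ and cost $N_k+O(M)$.

The operator $8P$ is an $8\gamma$-inverse of $H_{\alpha_{k+1}}+r_{k+1}I$. Apply the first assertion of Lemma 3 to it once. Since
$$\frac{(8\gamma+1)^2}{32\gamma}\le2\gamma+1=\gamma_{k+1},$$
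this defines $P_{k+1}$, with $N_{k+1}\le2N_k+O(M)$. Hence $N_k=O(2^kM)$. Also $\gamma_{k+1}+1\le2\exp(2^{-k-1})(\gamma_k+1)$, so $\gamma_k\le3e\,2^k$.

*Termination.* Let $K=\lceil\log_8(t/\tau)\rceil$. Then $\tau/8<r_K\le\tau$. Moreover $\alpha_K=\delta$, because
$$\frac{16^{-K-1}}{M^2t}\le\frac\tau{(Mt)^2}\le\delta .$$
Thus $P_K$ is an $8\gamma_K$-inverse of $H_\delta+\tau I$. Lemma 3 converts it into a $2$-inverse of cost
$$O\big(\sqrt{\gamma_K}\,2^KM\big)=O\big(8^{K/2}M\big)=O\big(M\sqrt{t/\tau}\big).\qquad∎$$
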